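\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cv}{\chi_{\mathrm{vec}}}
\newcommand{\bt}{\bar\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Spectral Lower Bounds for Graph Grothendieck Constants\\
via Quantized Quadratic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Grothendieck constant $K(G)$ of a graph is the factor by which a semidefinite
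solution must be scaled down before random signs can reproduce it exactly on every
edge. Alon, Makarychev, Makarychev and Naor asked whether a large theta number
forces $K(G)$ to be large. For Lov\'asz's theta number the answer was recently
shown to be negative. In this work, we settle the question for Schrijver's theta
number, that is, for the vector chromatic number $\cv$. We prove that
$K(G)\ge c\sqrt{\log\cv(G)}$ for every graph, and that this order is optimal even
for edge-transitive graphs. More generally, if a random walk on $G$ has its
nontrivial eigenvalues in $[-e^{-L},\lambda]$, then the smallest possible value of
$K(G)$ has order $\min\{L,\max\{\sqrt L,1/\lambda\}\}$. The vertices of our
extremal graphs are wide binary networks with quadratic activation, and we round
on them by covariance shaping.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we study the cost of rounding a semidefinite program (SDP) to binary
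values when only some pairs of variables interact. Let $G=(V,E)$ be a finite simple
graph with at least one edge, and let $A$ be a symmetric matrix supported on its
edges. Define
\begin{align}
 \SDP_r(A)=\max\Big\{\sum_{u,v}A_{uv}\,x_u^Tx_v:\ x_u\in\R^r,\ |x_u|\le1\Big\}.
\end{align}
The objective is affine in each $x_u$, so the maximum is attained at unit vectors.
Thus $\OPT=\SDP_1$ is an optimization over signs, and $\SDP=\sup_r\SDP_r$ is its
convex relaxation. The \emph{Grothendieck constant} $K(G)\ge1$ is the least $K$ such
that $\SDP(A)\le K\,\OPT(A)$ for all such $A$. By convex separation, it is also the
least $K$ such that all unit vectors $(x_u)$ admit random signs with
$\E s_us_v=x_u^Tx_v/K$ on every edge.

Alon, Makarychev, Makarychev and Naor \cite{ammn} proved that
\begin{align}\label{eq:ammn}
 c\log\omega(G)\le K(G)\le C\log\bt(G),
\end{align}
where $\omega$ is the clique number and $\bt$ is the Lov\'asz theta number of the
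complement. They asked what lower bound follows from the theta number alone.
Between the two parameters in \eqref{eq:ammn} lies Schrijver's version of the theta
number \cite{schrijver}, which equals the vector chromatic number $\cv$ \cite{kms}.
This version is the optimal form of Hoffman's eigenvalue bound with nonnegative
weights, and it equals $\bt$ on edge-transitive graphs. We answer the question
for it:
\begin{align}\label{eq:headline}
 \inf\{K(G):\ \cv(G)\ge t\}=\Theta\big(\sqrt{\log t}\big).
\end{align}
Our main result, Theorem \ref{thm:main}, also gives the optimal dependence on the
second eigenvalue, and thereby shows when the square root can be removed.

Our construction resembles the method of Bartan and Pilanci \cite{bp} for
training quantized networks. They lift a binary neuron $w$ to $ww^T$, distort the
SDP solution so that a randomly drawn binary neuron is \emph{exactly} unbiased, and
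give equal weights to many neurons. Their distortion is Krivine's sine, which relies
on a bipartite pattern of interactions. We design a
pattern that is very far from bipartite. Its vertices are wide binary networks, and
adjacency is defined by the quadratic activation. This activation sees only Fourier
degrees zero and two, so the higher order terms created by quantization vanish on
every edge.

\subsection{Prior work}

For bipartite graphs, the boundedness of $K(G)$ is Grothendieck's inequality. Exact
rounding by a preliminary distortion is due to Krivine \cite{krivine}, and its
algorithmic use to Alon and Naor \cite{an}. Bri\"et, de Oliveira Filho and Vallentin
\cite{bov} extended it to graphs with small $\bt$, and extended the upper bound in
\eqref{eq:ammn} to higher rank. The survey \cite{kn} describes applications to spin
glasses and correlation clustering.

Alon and Berger \cite{ab} obtained lower bounds that do not come from cliques. They
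showed that $K(G(n,p))$ has order $\log(np)$, and gave a similar estimate for
regular graphs all of whose nontrivial eigenvalues are small in absolute value. Our
lower bound needs only the negative eigenvalues to be small. For the full
logarithmic order, we need the second eigenvalue to be only logarithmically small.

Two recent papers treat $\bt$. The paper \cite{quant} refutes the lower bound
$c\log\bt(G)$, which had been proposed by Alon, using triangle-free graphs and
abelian Cayley graphs. The paper \cite{envelope} constructs vertex-transitive graphs
with $\bt\to\infty$ whose constants tend to the classical Grothendieck constant.
Neither statement decides what a large $\cv$ implies. We are not aware of an earlier
lower bound on $K(G)$ that tends to infinity with $\cv(G)$. Our bound shows that the
examples of \cite{envelope} must have bounded $\cv$, and that no such family can be
edge-transitive.

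Several of our tools are borrowed. Quadratic forms that penalize deviation from
linearity appear in the lower bounds for complete graphs \cite{ammn,abhks}, and
transplanting such a form to another graph is in the spirit of \cite{ab}. The minimax
step in Theorem \ref{thm:lift} is the dense model argument of \cite{gowers,rttv}.
The existence of bounded functions with prescribed low degree coefficients is the
classical duality for $\Lambda(2)$ sets \cite{rudin}. Graphs defined by an exact
intersection pattern go back at least to \cite{fr}.

\subsection{Notation}
We write $|x|$ for the Euclidean norm and $\circ$ for the entrywise product.
Logarithms are natural, and $c,C$ are positive universal constants that may change
between occurrences. The number $\cv(G)$ is the least $t\ge2$ for which there are
unit vectors with $y_u^Ty_v\le-1/(t-1)$ on all edges. Requiring equality defines
$\bt(G)$. We have $\omega\le\cv\le\bt\le\chi$. For $w\in\{-1,1\}^k$ and
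$S\subseteq[k]$ we put $w^S=\prod_{i\in S}w_i$, and $\hat F(S)=\E F(w)w^S$ with $w$
uniform. Finally, for $L\ge1$ and $0<\lambda\le1$,
\begin{align*}
 \Psi(L,\lambda)=\min\{L,\max\{\sqrt L,1/\lambda\}\}
 =\max\{\sqrt L,\min\{L,1/\lambda\}\}.
\end{align*}

\section{Lifting Signs to Replicated Variables}\label{sec:lift}

\subsection{Walks}
A \emph{walk} on $G$ is a symmetric probability distribution $P$ on ordered pairs of
adjacent vertices. Let $\nu$ be its marginal. We discard vertices with $\nu(u)=0$,
which cannot increase $K(G)$. For functions on $V$, the symbols $\ip{\cdot}{\cdot}$
and $\|\cdot\|$ refer to $L_2(\nu)$. The operator
\begin{align*}
 (Tf)(u)=\frac1{\nu(u)}\sum_vP(u,v)f(v)
\end{align*}
is self-adjoint, fixes constants, and satisfies $\max|Tf|\le\max|f|$. For
$\varepsilon,\lambda\in(0,1]$, we call $P$ an \emph{$(\varepsilon,\lambda)$-walk} if
the eigenvalues of $T$ on the orthogonal complement of the constants lie in
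$[-\varepsilon,\lambda]$. The choice $\lambda=1$ imposes no upper condition.

Every $\theta\in[-\varepsilon,1]$ satisfies $\theta^2\le\theta+2\varepsilon$. Hence
\begin{align}\label{eq:square}
 \|Tf\|^2\le\ip f{Tf}+2\varepsilon\|f\|^2 .
\end{align}
Since $G$ has no loops, the indicator $1_u$ of a vertex therefore satisfies
\begin{align}\label{eq:atom}
 \|T1_u\|^2\le2\varepsilon\,\nu(u).
\end{align}

\subsection{Reduction to replicated variables}
Inequality \eqref{eq:atom} says that single vertices have little influence. As a
result, one sign per vertex behaves like a whole list of bounded real variables per
vertex.

\begin{theorem}[Reduction to replicated variables]\label{thm:lift}
Consider an $(\varepsilon,1)$-walk and a set $\X$ of $Q$ labels, and put
$\delta=8Q^{5/2}\sqrt\varepsilon$. There is a labeling $\tau:V\to\X$ such that the
functions $\rho_x=Q\cdot1_{\{\tau=x\}}$ have the following properties.
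\begin{enumerate}
 \item[(a)] $|\ip{\rho_x}{T\rho_y}-1|\le\delta$ for all $x,y\in\X$.
 \item[(b)] For every $s:V\to[-1,1]$ there are functions $f_x:V\to[-1,1]$ such that
 \[
  |\ip{\rho_xs}{T(\rho_ys)}-\ip{f_x}{Tf_y}|\le\delta\qquad\text{for all }x,y\in\X.
 \]
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:lift}. The error $\delta$ depends neither on
the number of vertices nor on the positive eigenvalues.

\section{Convex Duality and the Lower Bound}\label{sec:lower}

Walks with small negative eigenvalues are the dual certificates for $\cv$. This is a
known spectral characterization \cite{galtman,bilu}, and we derive the form that we
need in Appendix \ref{app:dual}.

\begin{lemma}\label{lem:dual}
$G$ has an $(\varepsilon,1)$-walk if and only if $\cv(G)\ge1+1/\varepsilon$.
\end{lemma}

We now turn such a certificate into a quadratic form with a large integrality gap.

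\begin{theorem}[Lower bound]\label{thm:lower}
If $L\ge1$ and $G$ has an $(e^{-L},\lambda)$-walk, then
$K(G)\ge\Psi(L,\lambda)/1440$.
\end{theorem}

\begin{proof}
If $L<160$, this follows from $K(G)\ge1$. Otherwise let $m=\lfloor L/20\rfloor\ge8$,
so that $\varepsilon=e^{-L}\le e^{-20m}$. Extend the standard basis $e_1,\dots,e_m$
to a maximal $\frac12$-separated subset $\X$ of the unit sphere of $\R^m$. Comparing
volumes gives $Q=|\X|\le5^m$, and maximality gives
\begin{align}\label{eq:net}
 |b|\le2\max_{x\in\X}|x^Tb|\qquad\text{for all }b\in\R^m.
\end{align}
Let $M$ be the symmetric matrix, indexed by $\X$, of the quadratic form
\begin{align*}
 \sum_{x,y}M_{xy}a_xa_y=\frac1m\sum_{i=1}^ma_{e_i}^2
 -\sum_{x\in\X}\Big(a_x-\sum_{i=1}^mx_ia_{e_i}\Big)^2 .
\end{align*}
We have $\sum|M_{xy}|\le1+Q(1+\sqrt m)^2\le5^{2m}$. With $\delta$ as in Theorem
\ref{thm:lift}, it follows that
\begin{align}\label{eq:error}
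 \delta\sum_{x,y}|M_{xy}|\le8\cdot5^{9m/2}e^{-10m}\le\frac1{4m}.
\end{align}
Take the labeling $\tau$ of that theorem and define
$A_{uv}=Q^2P(u,v)M_{\tau(u)\tau(v)}$. This matrix is symmetric and supported on the
edges.

\emph{The relaxation.} Assign the unit vector $\tau(u)$ to the vertex $u$. The
objective becomes $\sum M_{xy}(x^Ty)\ip{\rho_x}{T\rho_y}$. Moreover,
$\sum M_{xy}\,x^Ty=1-\sum_x|x-\sum_ix_ie_i|^2=1$. Property (a) and \eqref{eq:error}
give $\SDP(A)\ge\frac12$.

\emph{The binary problem.} Signs $s$ have objective
$\sum M_{xy}\ip{\rho_xs}{T(\rho_ys)}$. By property (b) and \eqref{eq:error}, this is
at most $W+\frac1{4m}$, where
\begin{align*}
 W=\frac1m\sum_i\ip{f_{e_i}}{Tf_{e_i}}-\sum_x\ip{g_x}{Tg_x},
 \qquad g_x=f_x-\sum_ix_if_{e_i},\qquad |f_x|\le1 .
\end{align*}
Put $H^2=\sum_x\|Tg_x\|^2$ and $B^2=\sum_i\|Tf_{e_i}\|^2$. Since $\|g_x\|^2\le4m$,
inequality \eqref{eq:square} gives
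\begin{align}\label{eq:penalty}
 \sum_x\ip{g_x}{Tg_x}\ge H^2-8mQ\varepsilon\ge H^2-\frac1{2m}.
\end{align}
Let $b(u)\in\R^m$ have the coordinates $(Tf_{e_i})(u)$. Then
$x^Tb(u)=(Tf_x)(u)-(Tg_x)(u)$. Because $P$ is nonnegative, $|(Tf_x)(u)|\le1$. So
\eqref{eq:net} gives $|b(u)|\le2+2\big(\sum_x(Tg_x)(u)^2\big)^{1/2}$, and taking
norms in $L_2(\nu)$ yields
\begin{align}\label{eq:B}
 B\le2(1+H).
\end{align}

We bound the first term of $W$ in two ways. By the Cauchy--Schwarz inequality it is
at most
\begin{align}\label{eq:first}
 \frac B{\sqrt m}\le\frac2{\sqrt m}+\frac{2H}{\sqrt m}
 \le\frac2{\sqrt m}+\frac1m+H^2 .
\end{align}
Next, if $|f|\le1$ then
$\ip f{Tf}\le\ip f1^2+\lambda=\ip{Tf}1^2+\lambda\le\|Tf\|^2+\lambda$. As $m\ge8$, the
same term is therefore at most
\begin{align}\label{eq:second}
 \frac{B^2}m+\lambda\le\frac8m+H^2+\lambda .
\end{align}
In both cases $H^2$ is cancelled by \eqref{eq:penalty}. We obtain
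$\OPT(A)\le\min\{3/\sqrt m,\ 9/m+\lambda\}$, and so
\begin{align*}
 K(G)\ge\max\Big\{\frac{\sqrt m}6,\ \min\Big\{\frac m{36},\frac1{4\lambda}\Big\}\Big\}.
\end{align*}
The theorem follows since $m\ge L/40$.
\end{proof}

\section{Main Result: The Lower Bound is Tight}\label{sec:tight}

We begin with an existence result analogous to the trigonometric covariance
shaping of \cite{bp}. Throughout this section $k\ge3$ and $m=\binom k2$, and the
coordinates of $\R^m$ are indexed by the pairs $i<j$ in $[k]$.

\begin{theorem}[Quadratic covariance shaping]\label{thm:shape}
For every $x\in\R^m$ with $|x|\le1$ there is a polynomial
$p(w)=p_0+\sum_{i<j}p_{ij}w_iw_j$ on $\{-1,1\}^k$ such that $F_x=\tanh p$ satisfies
\begin{align}\label{eq:shape}
 \hat F_x(\emptyset)=0,\qquad \hat F_x(\{i,j\})=x_{ij}/10\quad\text{for all }i<j .
\end{align}
\end{theorem}

\begin{proof}
Consider the smooth convex program
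\begin{align}\label{eq:program}
 \min_p\ \E\log\cosh p(w)-\frac1{10}\sum_{i<j}p_{ij}x_{ij}.
\end{align}
Bonami's lemma \cite[Chapter 9]{odonnell} states that $\E p^4\le81(\E p^2)^2$ for
polynomials of degree at most two in uniform signs. Together with H\"older's
inequality $(\E p^2)^3\le(\E|p|)^2\,\E p^4$, this gives
$\E|p|\ge\frac19(\E p^2)^{1/2}$. Now $\E p^2$ is the sum of the squared coefficients,
and $\log\cosh t\ge|t|-\log2$. The objective is therefore at least
$\frac1{90}(\E p^2)^{1/2}-\log2$, so a minimizer exists. The gradient vanishes there,
and this condition is \eqref{eq:shape}.
\end{proof}

\subsection{A graph of binary networks}
The quadratic activation defines a probability distribution on $\{-1,1\}^k$,
\begin{align}\label{eq:mu}
 \mu(z)=\frac{(z_1+\dots+z_k)^2}{k\,2^k},\qquad
 \mu_S:=\E_{z\sim\mu}z^S=
 \begin{cases}1&S=\emptyset,\\ 2/k&|S|=2,\\ 0&\text{otherwise.}\end{cases}
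\end{align}
The moments follow from $(\sum_iz_i)^2=k+2\sum_{i<j}z_iz_j$.

Let $N$ be a positive multiple of $k2^{k+1}$, so that every $N\mu(z)$ is an even
integer. A \emph{network} is a list $u=(u^1,\dots,u^N)$ of neurons
$u^j\in\{-1,1\}^k$. Networks form a group under $\circ$. Let $Z$ be the set of
networks in which each $z\in\{-1,1\}^k$ occurs exactly $N\mu(z)$ times, and let
$\Gamma$ be the subgroup generated by $Z$. The graph $G_{k,N}$ has vertex set
$\Gamma$, and
\begin{align*}
 u\text{ is adjacent to }v\quad\Longleftrightarrow\quad u\circ v\in Z .
\end{align*}
This is a connected Cayley graph without loops. It is edge-transitive, because
permutations of the $N$ positions preserve $\Gamma$ and act transitively on $Z$.

The first coordinates of the neurons form a unit vector
$a_u=(u^1_1,\dots,u^N_1)/\sqrt N$, and $a_u^Ta_v=\mu_{\{1\}}=0$ on every edge. The
matrices $(a_ua_u^T-I/N)/\sqrt{1-1/N}$ thus have unit Frobenius norm and inner
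product $-1/(N-1)$ on every edge. Consequently
\begin{align}\label{eq:theta}
 \bt(G_{k,N})\le N .
\end{align}

\subsection{Sampling algorithm for exact rounding}
Algorithm \ref{alg} takes vectors $x_u\in\R^m$ with $|x_u|\le1$, one for each vertex
of $G_{k,N}$, and returns signs.

\begin{algorithm}[ht]
\caption{Sampling algorithm on $G_{k,N}$}\label{alg}
\begin{enumerate}
 \item For each vertex $u$, solve \eqref{eq:program} with $x=x_u$ to obtain $F_{x_u}$.
 \item Draw $J\in[N]$ and $w\in\{-1,1\}^k$ uniformly and independently.
 \item Return $s_u=\sign\big(F_{x_u}(u^J\circ w)-\xi_u\big)$, with independent $\xi_u$
 uniform on $[-1,1]$.
\end{enumerate}
\end{algorithm}

Fix an edge $uv$. Given $J$ and $w$, the signs $s_u$ and $s_v$ are independent, with
means $F_{x_u}(u^J\circ w)$ and $F_{x_v}(v^J\circ w)$. By the definition of adjacency,
$z=u^J\circ v^J$ has exactly the law $\mu$. Also, $w'=u^J\circ w$ is uniform and
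independent of $z$. Hence \eqref{eq:shape} and \eqref{eq:mu} give
\begin{align}\label{eq:unbiased}
 \E s_us_v=\E F_{x_u}(w')F_{x_v}(w'\circ z)
 =\sum_S\hat F_{x_u}(S)\hat F_{x_v}(S)\,\mu_S=\frac{x_u^Tx_v}{50k}.
\end{align}
In particular $\SDP_m(A)\le50k\,\OPT(A)$ on $G_{k,N}$.

To remove the rank restriction we use the following bound, which is due to
\cite{ammn} for $d=1$ and to \cite[Section 6]{bov} in general. Appendix
\ref{app:rank} proves it with these constants.

\begin{lemma}\label{lem:rank}
For every graph $G$, every symmetric $A$ supported on its edges, and every $d\ge1$,
\[
 \SDP(A)\le\Big(4+\frac{16\log(6\bt(G))}d\Big)\SDP_d(A).
\]
\end{lemma}

Combining Lemma \ref{lem:rank} with \eqref{eq:theta} and \eqref{eq:unbiased}, we
arrive at
\begin{align}\label{eq:upper}
 K(G_{k,N})\le400k\qquad\text{whenever }\ \tbinom k2\ge4\log(6N).
\end{align}
This is where the square root comes from. Rounding costs a factor of order $k$,
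while the lifted neuron $ww^T$ has about $k^2/2$ coordinates.

\subsection{Concentration of the spectrum}
If the neurons of a generator were independent, every eigenvalue would be a product
of the nonnegative numbers $\mu_S$. For wide networks this remains nearly true.

\begin{lemma}\label{lem:spec}
Every nontrivial eigenvalue of the simple random walk on $G_{k,N}$ lies in
$[-\gamma,\,2/k+\gamma]$, where $\gamma=100(\log N)^2/N$.
\end{lemma}

The proof is in Appendix \ref{app:spec}. Collecting the estimates gives our main
result.

\begin{theorem}[Main result]\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for all $L\ge1$
and $0<\lambda\le1$.
\begin{enumerate}
 \item[(a)] Every graph with an $(e^{-L},\lambda)$-walk satisfies
 $K(G)\ge c\,\Psi(L,\lambda)$.
 \item[(b)] There is a connected edge-transitive Cayley graph whose simple random walk
 is an $(e^{-L},\lambda)$-walk and which satisfies $K(G)\le C\,\Psi(L,\lambda)$.
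\end{enumerate}
In particular, $K(G)\ge c\sqrt{\log\cv(G)}$ for every graph, and \eqref{eq:headline}
holds for $t\ge2$.
\end{theorem}

Appendix \ref{app:main} completes the proof by choosing $k$ and $N$. Appendix
\ref{app:vector} extends the theorem from signs to unit vectors in $\R^r$.

\begin{remark}
There are three regimes. The smallest possible $K(G)$ has order $L$ for
$\lambda\le1/L$, order $1/\lambda$ for $1/L\le\lambda\le1/\sqrt L$, and order
$\sqrt L$ for $\lambda\ge1/\sqrt L$.
\end{remark}

\begin{remark}
A dual certificate for $\bt$ may have negative weights. The bound $|Tf_x|\le1$ behind
\eqref{eq:B} is then unavailable, so Theorem \ref{thm:main} is consistent with the
examples of \cite{envelope}.
\end{remark}

\section{Consequences}\label{sec:cons}

\subsection{Edge-transitive graphs}
For edge-transitive graphs, the question of \cite{ammn} about $\bt$ itself has a
positive answer, although the logarithmic bound fails.

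\begin{corollary}
Every edge-transitive graph satisfies $c\sqrt{\log\bt(G)}\le K(G)\le C\log\bt(G)$.
For each $\alpha\in[\frac12,1]$ there are edge-transitive graphs with $\bt\to\infty$
and $K=\Theta((\log\bt)^\alpha)$.
\end{corollary}

\begin{proof}
Averaging the Gram matrix of a vector coloring over all automorphisms makes it
constant on the edges. Thus $\cv=\bt$, and the first claim follows from Theorem
\ref{thm:main} and \eqref{eq:ammn}. For the second, take the graph $G_{k,N}$ of
Appendix \ref{app:main} with $\lambda=L^{-\alpha}$. Then $K=\Theta(L^\alpha)$ by
Theorem \ref{thm:lower} and \eqref{eq:upper}, and $e^L\le\bt\le N=e^{O(L)}$ by Lemma
\ref{lem:dual} and \eqref{eq:theta}.
\end{proof}

\subsection{A converse to Grothendieck's inequality}
Bipartite graphs have bounded $K(G)$. Conversely, a bound on $K(G)$ forces a large
bipartite subgraph.

\begin{corollary}
For any nonnegative edge weights, $G$ has a cut containing at least a fraction
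$\frac12+\exp(-CK(G)^2)$ of the total weight. There are graphs with $K(G)\to\infty$
in which no cut contains more than a fraction $\frac12+\exp(-cK(G)^2)$ of the edges.
\end{corollary}

\begin{proof}
Let $t=\cv(G)$, so that $t\le\exp(CK(G)^2)$. As in \cite{bjs}, a random hyperplane
applied to an optimal vector coloring cuts each edge with probability at least
$\frac1\pi\arccos\frac{-1}{t-1}\ge\frac12+\frac1{\pi(t-1)}$. For the second claim, use
Theorem \ref{thm:main} with $\lambda=1$, so that $K(G)=\Theta(\sqrt L)$. Signs $s$ cut
a fraction $(1-\ip s{Ts})/2\le(1+e^{-L})/2$ of the edges.
\end{proof}

\subsection{Regular graphs}

\begin{corollary}
Fix $0<\beta\le1$. Let $G$ be $D$-regular with $D$ large, and suppose that its
nontrivial adjacency eigenvalues lie in $[-D^{1-\beta},\,D/\log D]$. Then
$c\beta\log D\le K(G)\le C\log D$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lower} with $L=\beta\log D$ and $\lambda=1/\log D$. The upper
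bound follows from \eqref{eq:ammn} and $\bt\le\chi\le D+1$.
\end{proof}

\section{Conclusion}

We determined, up to universal factors, the best lower bound on the Grothendieck
constant of a graph in terms of its vector chromatic number, and more generally in
terms of the extreme nontrivial eigenvalues of a walk. The lower bound lifts signs to
replicated variables. The matching construction uses covariance shaping for binary
neurons with quadratic activation, and uses width to control the spectrum.

We have not optimized the constants. Our extremal graphs are also very large compared
with $\cv$. It would be interesting to know whether $K(G)\ge c\log\cv(G)$ holds when
the number of vertices is polynomial in $\cv(G)$, with $c$ depending on the
polynomial.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lift}}\label{app:lift}
Choose the labels $\tau(u)$ independently and uniformly. For fixed $x$, the variables
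$\rho_x(u)$ are independent, with mean $1$ and variance at most $Q$. If a random
function $\xi$ has independent centered values of variance at most $\kappa$, then
\eqref{eq:atom} gives
\begin{align}\label{eq:noise}
 \E\|T\xi\|^2=\sum_u\E[\xi(u)^2]\,\|T1_u\|^2\le2\varepsilon\kappa .
\end{align}
In particular $\E\|T(\rho_x-1)\|\le\sqrt{2\varepsilon Q}$.

Next define the nonnegative quantity
\begin{align*}
 D_x=\max_{\|\phi\|\le1}\ip{\rho_x-1}{|T\phi|}.
\end{align*}
We use the contraction principle in the following form \cite{lt},
\cite[Lemma 26.9]{ssbd}. For independent uniform signs $\sigma_u$ and a bounded set
$\mathcal T\subset\R^V$,
\[
 \E\sup_{t\in\mathcal T}\sum_u\sigma_u|t_u|\le\E\sup_{t\in\mathcal T}\sum_u\sigma_ut_u .
\]
Let $\rho_x'$ be an independent copy of $\rho_x$, and put $\zeta=|\rho_x-\rho_x'|$.
Then $\rho_x-\rho_x'$ has the same law as $\sigma\zeta$. We apply Jensen's inequality,
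then the contraction principle conditionally on $\zeta$ with
$t_u=\nu(u)\zeta(u)(T\phi)(u)$, and finally \eqref{eq:noise} with $\kappa=2Q$:
\begin{align*}
 \E D_x\le\E\max_{\|\phi\|\le1}\ip{\sigma\zeta}{|T\phi|}
 \le\E\max_{\|\phi\|\le1}\ip{\sigma\zeta}{T\phi}
 =\E\|T(\sigma\zeta)\|\le2\sqrt{\varepsilon Q}.
\end{align*}
Summing over $x$, we find a labeling for which
\begin{align}\label{eq:labeling}
 \|T(\rho_x-1)\|+D_x\le\eta:=4Q^{3/2}\sqrt\varepsilon\qquad\text{for all }x\in\X.
\end{align}

Fix this labeling and let $|s|\le1$. By the minimax theorem,
\begin{align}\label{eq:minimax}
 \min_{|f|\le1}\|T(\rho_xs-f)\|
 =\max_{\|\phi\|\le1}\big(\ip{T\phi}{\rho_xs}-\ip{|T\phi|}1\big)
 \le\max_{\|\phi\|\le1}\ip{\rho_x-1}{|T\phi|}\le\eta .
\end{align}
Let $f_x$ attain the minimum. We have
\begin{align*}
 \ip{\rho_xs}{T(\rho_ys)}-\ip{f_x}{Tf_y}
 =\ip{T(\rho_xs-f_x)}{\rho_ys}+\ip{f_x}{T(\rho_ys-f_y)} .
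\end{align*}
Since $\|\rho_ys\|\le Q$ and $\|f_x\|\le1$, the absolute value is at most
$2Q\eta=\delta$. This proves (b). The same identity with $s=1$ and $f_x=f_y=1$,
together with \eqref{eq:labeling}, proves (a). \qed

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}
Put $\varepsilon_0=1/(\cv(G)-1)$. Given an $(\varepsilon,1)$-walk, apply
$\ip f{Tf}\ge-\varepsilon\|f\|^2$ to each coordinate of an optimal vector coloring.
This gives $-\varepsilon\le\sum P(u,v)\,y_u^Ty_v\le-\varepsilon_0$, so
$\cv(G)\ge1+1/\varepsilon$.

For the converse it suffices to find an $(\varepsilon_0,1)$-walk. By definition,
$-\varepsilon_0=\min_Y\max_P\tr(PY)$, where $P$ ranges over walks and $Y$ over positive
semidefinite matrices with unit diagonal. The minimax theorem gives a walk $P$ with
$\min_Y\tr(PY)=-\varepsilon_0$. Since $Y=I$ is strictly feasible, SDP duality gives a
diagonal matrix $\Delta$ with $P+\Delta\succeq0$ and $\tr\Delta=\varepsilon_0$.

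We have $\Delta_{uu}\ge0$, and row $u$ of $P$ vanishes if $\Delta_{uu}=0$. Delete such
vertices and put $R=\Delta^{-1/2}P\Delta^{-1/2}\succeq-I$. Testing against the vector
$\Delta^{1/2}1$ shows that the largest eigenvalue $\theta$ of $R$ is at least
$1/\varepsilon_0$. As $R$ has nonnegative entries, $\theta$ has a nonnegative unit
eigenvector $\psi$. Then $P'(u,v)=\psi_uR_{uv}\psi_v/\theta$ is a walk with marginal
$\psi_u^2$. Its operator is similar to a principal submatrix of $R/\theta$, so its
eigenvalues are at least $-1/\theta\ge-\varepsilon_0$. \qed

\subsection{Proof of Lemma \ref{lem:rank}}\label{app:rank}
Write $t=\bt(G)$. For families $a,b$ of vectors in a real Hilbert space, let
$A(a,b)=\sum_{u,v}A_{uv}\ip{a_u}{b_v}$. Suppose that all these vectors have norm at most
one. Then $A(a,a)\le\SDP(A)$. Tensoring $a_u$ with unit vectors whose inner products
equal $-1/(t-1)$ on the edges gives $-A(a,a)\le(t-1)\SDP(A)$. Hence
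\begin{align}\label{eq:polar}
 A(a,b)=A\Big(\frac{a+b}2,\frac{a+b}2\Big)-A\Big(\frac{a-b}2,\frac{a-b}2\Big)
 \le t\,\SDP(A).
\end{align}

Let $(x_u)$ be optimal unit vectors. Put $y_u=\Xi x_u/\sqrt d$, where $\Xi$ has $d$
rows and independent standard Gaussian entries. Let $y_u'=y_u1_{\{|y_u|\le R\}}$ with
$R^2=2+8\log(6t)/d$. We regard these random vectors as elements of $L_2$. Using the
chi-square density and $\E\exp(\chi^2_{d+2}/4)=2^{(d+2)/2}$, we get
\begin{align*}
 \E|y_u-y_u'|^2=\mathbb P\big(\chi^2_{d+2}>R^2d\big)
 \le2^{(d+2)/2}e^{-R^2d/4}\le\frac1{16t^2}.
\end{align*}
Also $\E|y_u+y_u'|^2\le4$. Therefore \eqref{eq:polar} yields
\begin{align*}
 \SDP(A)=A(y,y)=A(y',y')+A(y-y',y+y')\le R^2\,\SDP_d(A)+\tfrac12\SDP(A).
\end{align*}
Rearranging proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:spec}}\label{app:spec}
The characters of $\Gamma$ form an eigenbasis, and each is the restriction of a
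character of the group of all networks. So every eigenvalue has the form
\begin{align*}
 \theta=\E\prod_{j=1}^N(z^j)^{S_j},\qquad S_1,\dots,S_N\subseteq[k],
\end{align*}
where $(z^1,\dots,z^N)$ is uniform in $Z$. All multiplicities $N\mu(z)$ are even, so
$\prod_j(z^j)^S=1$ on $Z$ for each fixed $S$. Replacing every $S_j$ by $S_j\triangle S$
therefore leaves the character of $\Gamma$ unchanged. We may thus assume that
$\emptyset$ is a most frequent value among the $S_j$. Let $\ell$ be the number of
nonempty $S_j$. For a nontrivial character, $\ell\ge1$.

Any $n$ of the neurons $z^j$ are a sample without replacement from a list of length
$N$ with empirical law $\mu$. Sampling with replacement repeats a position with
probability at most $n^2/(2N)$. Hence these neurons are within total variation
distance $n^2/(2N)$ of $n$ independent draws from $\mu$. Put
$h=\lceil4\log N\rceil\le5\log N$, so that $4h^2/N\le\gamma$.

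\emph{Case $\ell\le2h$.} Then $\theta$ is within $4h^2/N$ of $\prod_j\mu_{S_j}$, and this
product lies in $[0,2/k]$ by \eqref{eq:mu}.

\emph{Case $\ell>2h$.} Take a maximal family of disjoint pairs $\{i,j\}$ with
$S_i\ne S_j$. The uncovered indices all carry the same set, so there are at most
$N-\ell$ of them. Thus the family has at least $h$ pairs, and we keep exactly $h$, in a
fixed order. Call a pair \emph{odd} if $(z^i\circ z^j)^{S_i\triangle S_j}=-1$.

Exchanging the two neurons of the first odd pair is an involution on the elements of
$Z$ that have an odd pair. It reverses the sign of $\prod_j(z^j)^{S_j}$. So $|\theta|$ is
at most the probability that no pair is odd. Under independent draws, the pairs are
independent, and each fails to be odd with probability
$(1+\mu_{S_i\triangle S_j}^2)/2\le13/18$, as $k\ge3$. It follows that
\begin{align*}
 |\theta|\le\Big(\frac{13}{18}\Big)^h+\frac{2h^2}N\le\frac{1+2h^2}N\le\gamma .
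\end{align*}
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Part (a) is Theorem \ref{thm:lower}. For part (b), choose
\begin{align}\label{eq:parameters}
 k=\big\lceil40\max\{\sqrt L,1/\lambda\}\big\rceil,\qquad N=k2^{k+1}\lceil e^{2L}\rceil .
\end{align}
Then $k\ge40$ and $L\le k^2/1600$, so
\begin{align}\label{eq:budget}
 4\log(6N)\le8k+8L+12\le\tbinom k2 .
\end{align}
Thus $K(G_{k,N})\le400k\le C\max\{\sqrt L,1/\lambda\}$ by \eqref{eq:upper}. Since
$N\ge2^{40}$, the error in Lemma \ref{lem:spec} satisfies
$\gamma\le N^{-1/2}\le\min\{e^{-L},1/k\}$. The nontrivial eigenvalues therefore lie in
$[-e^{-L},3/k]\subset[-e^{-L},\lambda]$.

A second candidate is the complete graph on $n=\lceil e^L\rceil+1$ vertices. Its
nontrivial eigenvalues equal $-1/(n-1)$, and its constant is at most $CL$ by Lemma
\ref{lem:rank} with $d=1$. The better of the two graphs proves (b).

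Finally, set $\lambda=1$ and use Lemma \ref{lem:dual}. For $t\ge4$, parts (a) and (b)
with $L=\log(t-1)$ give \eqref{eq:headline}. The range $2\le t<4$ follows from
$K(G)\ge1$ and monotonicity in $t$. \qed

\section{Vector-Valued Variables}\label{app:vector}

The rank-$r$ Grothendieck constant $K_r(G)$ of \cite{bov} is the least $K$ such that
$\SDP(A)\le K\,\SDP_r(A)$ for all symmetric $A$ supported on the edges.

\begin{theorem}
For every integer $r\ge1$ and every $L\ge r$, parts (a) and (b) of Theorem
\ref{thm:main} hold with $K_r(G)$ in place of $K(G)$ and $\Psi(L/r,\lambda)$ in place of
$\Psi(L,\lambda)$. The constants do not depend on $r$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $T$ act coordinatewise on $\R^r$-valued functions. If $g$ is a
standard Gaussian vector, then $|v|=\sqrt{\pi/2}\,\E|g^Tv|$. So for $\phi:V\to\R^r$
with $\|\phi\|\le1$,
\begin{align*}
 \ip{\rho_x-1}{|T\phi|}=\sqrt{\pi/2}\,\E\ip{\rho_x-1}{|T(g^T\phi)|}
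 \le\sqrt{\pi/2}\,D_x\,\E\|g^T\phi\|\le2D_x .
\end{align*}
Inserting this in \eqref{eq:minimax} proves Theorem \ref{thm:lift}(b), with error
$2\delta$, for functions $s$ and $f_x$ taking values in the unit ball of $\R^r$.

If $L<160r$, the claim follows from $K_r(G)\ge1$. Otherwise $m=\lfloor L/20\rfloor\ge8r$,
and we use the matrix $A$ from the proof of Theorem \ref{thm:lower}. Inequality
\eqref{eq:penalty} is unchanged. Now $b(u)$ is the $r\times m$ matrix with columns
$(Tf_{e_i})(u)$, and $|b(u)x|\le1+|(Tg_x)(u)|$ for $x\in\X$. Its operator norm is at most
$2\max_{x\in\X}|b(u)x|$, and its Frobenius norm is at most $\sqrt r$ times its operator
norm. So \eqref{eq:B} becomes $B\le2\sqrt r(1+H)$.

The final bounds in \eqref{eq:first} and \eqref{eq:second} then hold with $m'=m/r\ge8$
in place of $m$. The two remaining errors sum to at most $1/m\le1/m'$. Hence
$\SDP_r(A)\le\min\{3/\sqrt{m'},\,9/m'+\lambda\}$, while $\SDP(A)\ge\frac12$.

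\emph{Upper bound.} Split each $x_u\in\R^{r\binom k2}$ with $|x_u|\le1$ into $r$ blocks
$\alpha_{u,a}\,\tilde x_{u,a}$, where $\alpha_{u,a}\ge0$ and $|\tilde x_{u,a}|=1$. Draw
$J$ and $w$ as in Algorithm \ref{alg}, and let $s_u\in\R^r$ have the coordinates
$\alpha_{u,a}F_{\tilde x_{u,a}}(u^J\circ w)$. Then $|s_u|\le1$, and \eqref{eq:unbiased}
gives $\E s_u^Ts_v=x_u^Tx_v/(50k)$ on every edge. By Lemma \ref{lem:rank},
$K_r(G_{k,N})\le400k$ whenever $r\binom k2\ge4\log(6N)$.

Take $k=\lceil40\max\{\sqrt{L/r},1/\lambda\}\rceil$ and $N$ as in
\eqref{eq:parameters}. Then $L\le rk^2/1600$, so this condition holds as in
\eqref{eq:budget}. The eigenvalue estimates are unchanged. For the complete graph,
Lemma \ref{lem:rank} with $d=r$ gives $K_r\le CL/r$. The better of the two graphs again
proves the bound.
\end{proof}

\end{document}
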